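# The Minimax Regret of Bilevel Bayesian Optimization with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel optimization, a decision is acceptable only if its lower-level part is optimal. Checking this requires evaluating alternatives that may be very poor at the upper level. We study the cost of these evaluations when all functions are noisy black boxes in a Matérn RKHS ball and regret is charged at every evaluated point. We prove a lower bound $\Omega(T^{1-1/p})$, where $p$ is the largest of four explicit terms in the smoothness $\nu$ and the upper- and lower-level dimensions $a$ and $b$. Only one of these terms occurs in single-level optimization. We give an algorithm that matches the exponent when $\nu\le2$, when $a\le\min(b,4)$, when $\nu=5/2$ and $b\ge3$, and when $b=1$ and $a\ge4\nu$. The last case rests on a sharp bound for how much the maximizer of a Sobolev function can oscillate. For the Matérn-5/2 kernel, bilevel and single-level regret have the same exponent exactly when $\min(a,b)\ge3$ and $a+b\ge7$.

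## 1. Introduction

Pricing, toll setting and process design all involve an upper-level decision that must anticipate an optimal lower-level response. When both objectives are expensive black boxes, the response has to be learned from the same budget as the decision. Chew, Nguyen and Low (2025) proposed BILBO for this setting. They state a regret bound $\tilde O(\sqrt{T\gamma_T})$ for Gaussian process samples on a finite domain, where $\gamma_T$ is the maximum information gain. They also suggest an extension to continuous domains along the lines of Chowdhury and Gopalan (2017), who work in a reproducing kernel Hilbert space (RKHS).

Such a bound would make the second level essentially free. However, BILBO sometimes reassigns its query in order to explore the lower level, and the upper-level estimate in its analysis (Lemma C.3 there) concerns the point *before* reassignment. We ask what is possible in the RKHS setting when regret is charged at the point actually evaluated.

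**Contributions.** Let $d=a+b$ and $\mu=\max(\nu-2,0)$, and define

$$
p(\theta)=\max\Big\{2+\frac d\nu,\;\;3+\frac b\nu,\;\;3+\frac{2d}{2\nu+a},\;\;3+\frac{a+\theta}{\nu}\Big\},\tag{1.1}
$$

$$
\theta_-=\frac{2\mu\min(a,b)}{2\nu+d},\qquad \theta_+=\frac{2\mu b}{2\mu+d}.
$$

- Every algorithm has worst-case regret $\Omega(T^{1-1/p(\theta_-)})$. The first term of (1.1) is the single-level rate. The others are the costs of checking one response, rejecting many tempting decisions, and confirming the responses to all decisions.
- An algorithm that queries one function per round and allows upper-level constraints has regret $\tilde O(T^{1-1/p(\theta_+)})$.
- For $b=1$ and $a\ge4\nu$, the same algorithm attains $T^{1-1/p(\theta_-)+o(1)}$. The correction $\theta_-$, which appears once $\nu>2$, is therefore exact in this range.

Appendix A lists the notation.

## 2. Related Work

**Bilevel Bayesian optimization.** Fu et al. (2024) analyze a nested method that uses lower-level gradients. Ekmekcioglu et al. (2024) and Kanayama et al. (2025) design acquisition functions for two black-box levels. The closest work is Chew et al. (2025), from which we take the regret and the optimistic choice of a candidate in a trusted set. These papers do not give minimax lower bounds.

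**Kernelized bandits.** The single-level Matérn rate is $\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$ (Scarlett et al., 2017; Li and Scarlett, 2022). We use the bump functions and change of measure of this literature (Cai and Scarlett, 2021). Our instances also contain many simultaneous bumps, or a rapidly oscillating ridge.

**Comparison to finite games.** Bai et al. (2021) study the sample complexity of Stackelberg games. Donahue et al. (2024) obtain $T^{2/3}$ regret bounds for finite games under different benchmarks. The mechanism behind that exponent, that informative actions can be costly, also underlies our last three terms. Their dependence on $\nu$, $a$ and $b$ is the subject of this paper.

## 3. Preliminaries

**Bilevel optimization.** Let $\mathcal X=[0,1]^a$ and $\mathcal Z=[0,1]^b$ with $a,b\ge1$. An instance consists of an upper-level objective $F$, a lower-level objective $f$, and a finite set $\mathcal C$ of upper-level constraints. Write $\mathcal F=\{F,f\}\cup\mathcal C$, $V_g(x)=\max_zg(x,z)$ and $V=V_f$. We assume feasibility and set

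$$
F^*=\max\{F(x,z):f(x,z)=V(x),\ c(x,z)\ge0\ \ \forall c\in\mathcal C\}.
$$

In round $t$ the algorithm chooses $v_t=(x_t,z_t)$ and one function in $\mathcal F$. It observes the value with independent $\mathcal N(0,\sigma^2)$ noise. Our lower bounds hold even if all functions are observed.

**Function class.** All functions lie in the ball $\mathcal B$ of radius $B$ in the Matérn-$\nu$ RKHS on $[0,1]^d$. This RKHS consists of the restrictions of functions in $H^s(\mathbb R^d)$, with an equivalent norm, where $s=\nu+d/2$ (Wendland, 2005). Constants may depend on $a,b,B,\sigma,|\mathcal F|$ and the kernel. The algorithm knows these and $T$. The notation $\tilde O$ hides powers of $\log T$.

**Regrets.** The instantaneous and minimax regrets are

$$
r(x,z)=\max\Big\{F^*-F(x,z),\ V(x)-f(x,z),\ \max_{c\in\mathcal C}\,(-c(x,z))\Big\},
$$

$$
\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t\le T}r(v_t).
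$$

**Dyadic cubes.** A cube of level $j$ has side $2^{-j}$. Cubes are half-open, except at coordinate $1$, so each level partitions the domain. For a cube $S\subseteq[0,1]^d$, let $I_S$ be tensor Lagrange interpolation of degree $\lceil s\rceil$ in each variable on a uniform grid of *nodes*.

**Lemma 3.1.** *There are a constant $A\ge1$ and energies $E_g(S)\ge0$, for $g\in\mathcal B$, whose sum over each level is at most $1$, with the following properties. On a cube $S$ of side $\ell$,*

$$
|I_Sg|\le A\max_{\text{nodes}}|g|,\qquad \|\nabla^k(g-I_Sg)\|\le A\ell^{\nu-k}\sqrt{E_g(S)}.
$$

*The second bound holds for $k=0$, and also for $k=1,2$ if $\nu>2$.*

This standard estimate is derived in Appendix B. For a level-$j$ cube $Q\subseteq\mathcal X$, let $E_g(Q)$ be the total energy of the level-$j$ cubes in $Q\times\mathcal Z$.

## 4. Minimax Bilevel Bayesian Optimization

Lemmas 4.1 and 4.2 give the lower bounds. Definition 4.3 introduces the geometric quantity that controls our algorithm, and Lemmas 4.4 and 4.5 bound it. Lemma 4.9 analyzes the algorithm, and Theorem 4.10 combines the results.

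### 4.1. Lower bounds

Suppose that several decisions look attractive, but all except one are spoiled by a hidden, slightly better response. These rival responses share one norm budget, so the more numerous they are, the wider each must be. The two extreme choices give two exponents.

**Lemma 4.1.** *$\mathcal R_T=\Omega(T^{1-1/(3+\kappa)})$ for $\kappa=b/\nu$ and for $\kappa=2d/(2\nu+a)$.*

The proof is in Appendix C.1. Conversely, a response that harms the upper level may cease to be optimal because of a small dip in $f$. The dip can lie anywhere on the graph of the response map. For $\nu>2$ we enlarge this graph by making it oscillate.

**Lemma 4.2.** *If $\nu>1$, then $\mathcal R_T=\Omega(T^{1-1/(3+\kappa)})$ for $\kappa=(a+\theta_-)/\nu$.*

The proof is in Appendix C.2.

### 4.2. Certificates for the lower-level value

Fix $J\ge1$ and put $w=2^{-J}$, $\epsilon_j=2^{-j\nu}$ and $\epsilon=\epsilon_J$. Cubes of level $J$ are called *fine*.

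**Definition 4.3** (Certificate). A set of fine cubes *serves* $x$ for $g$ if its union contains a point $(x,z)$ with $g(x,z)\ge V_g(x)-5A\epsilon$. A *certificate* for $g$ over $Q\subseteq\mathcal X$ serves every $x\in Q$. Let $N_g(Q)$ be its smallest size, and let $N=\sup_{g\in\mathcal B}N_g(\mathcal X)$.

The numbers $N_g(Q)$ sum to $N_g(\mathcal X)$ over the cubes $Q$ of any level $j\le J$.

**Lemma 4.4.** *$N\lesssim J^{a/4}w^{-a-\theta_+}$.*

The proof, in Appendix C.3, treats different parts of $\mathcal Z$ separately. A sharper bound comes from the competition between them. If two responses are both nearly optimal in many of the same places, their payoffs must be close in $C^2$.

**Lemma 4.5.** *If $\nu>2$, $b=1$ and $a\ge4\nu$, then $N\le C_\delta w^{-a-\theta_--\delta}$ for every $\delta>0$.*

The proof is in Appendix C.4.

### 4.3. Query selection

To *measure* $h(v)$ to accuracy $\epsilon'$, query it $\lceil8\sigma^2\epsilon'^{-2}\log(2T^2)\rceil$ times and round the average to the nearest multiple of $\epsilon'$.

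**Definition 4.6** (Trusted set). Let $\mathcal V_h$ contain the functions in $\mathcal B$ that agree with every completed measurement of $h$ to within its accuracy. Let $u_h$ and $l_h$ be their pointwise supremum and infimum. Define

$$
W=\max_{h\in\mathcal F}(u_h-l_h),\qquad \underline V(x)=\max_zl_f(x,z),
$$

$$
\mathcal T=\{(x,z):u_f(x,z)\ge\underline V(x),\ u_c(x,z)\ge0\ \ \forall c\in\mathcal C\}.
$$

Since $\mathcal B$ is equicontinuous, these functions are continuous and $\mathcal T$ is compact. With probability at least $1-1/T$, every measurement meets its accuracy. On this *good event*, $h\in\mathcal V_h$ always holds, and $\underline V$ is nondecreasing in time and at most $V$.

**Definition 4.7** (Scan). A *scan* of a level-$j$ cube $Q\subseteq\mathcal X$ has three steps.

1. Measure $f$ to accuracy $\epsilon$ at the nodes of all level-$j$ cubes in $Q\times\mathcal Z$.
2. Choose $g\in\mathcal V_f$ minimizing $E_g(Q)+N_g(Q)/N$ to within $2^{-ja}$.
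3. Measure $f$ to accuracy $\epsilon$ at the nodes of a smallest certificate for $g$ over $Q$.

Put $\omega(Q)=E_f(Q)+N_f(Q)/N+2^{-ja}$. These weights sum to at most $3$ over each level.

**Lemma 4.8.** *On the good event, the certificate in step 3 has at most $N\omega(Q)$ cubes. After the scan,*

$$
V(x)-\underline V(x)\le13A\big(\epsilon+\epsilon_j\sqrt{\omega(Q)}\big)\qquad\text{for all }x\in Q.
$$

The proof is in Appendix C.5. The algorithm scans everywhere at one coarse level, and scans more finely only to audit a candidate.

**Algorithm 1** (stop after $T$ queries)

1. Scan all cubes of $\mathcal X$ of level $j_0=\lceil2\nu J/(2\nu+a)\rceil$.
2. Choose $v=(x,z)\in\arg\max_{\mathcal T}u_F$.
3. If $W(v)>L\epsilon$, let $j\ge0$ be the smallest level with $W(v)>L\epsilon_j$. Measure a function attaining $W(v)$ at $v$ to accuracy $\epsilon_j$, and return to line 2.
4. Otherwise *audit* $v$. For $j=j_0+1,\dots,J$, scan the level-$j$ cube containing $x$ unless it was scanned before. If one scan raises $\underline V(x)$ by more than $39A\epsilon$, abort the audit and return to line 2.
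5. If the audit is completed, query $v$ in all remaining rounds.

Here $L$ is a sufficiently large constant times $\sqrt J$. If a required set is empty, the algorithm plays arbitrarily. Rounding makes the set of measurement histories countable, so all choices are measurable.

### 4.4. Regret bound

**Lemma 4.9.** *For $\epsilon\ge1/T$, Algorithm 1 has expected regret*

$$
\tilde O\Big(T\epsilon+\epsilon^{-1-d/\nu}+\epsilon^{-2}\big(\epsilon^{-b/\nu}+\epsilon^{-2d/(2\nu+a)}+N\big)\Big).
$$

The proof is in Appendix C.6.

**Theorem 4.10.** *For all $\nu>0$ and $a,b\ge1$,*

$$
\mathcal R_T=\Omega\big(T^{1-1/p(\theta_-)}\big)\qquad\text{and}\qquad\mathcal R_T=\tilde O\big(T^{1-1/p(\theta_+)}\big).
$$

*The exponents agree if (i) $\nu\le2$, (ii) $a\le\min(b,4)$, or (iii) $\nu=5/2$ and $b\ge3$. Moreover, (iv) if $\nu>2$, $b=1$ and $a\ge4\nu$, then $\mathcal R_T=T^{1-1/p+o(1)}$ with*

$$
p=p(\theta_-)=3+\frac a\nu+\frac{2(\nu-2)}{\nu(2\nu+a+1)}.
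$$

The proof is in Appendix C.7.

Recall that $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021). Hence no algorithm achieves $\tilde O(\sqrt{T\gamma_T})$ in our setting when $p(\theta_-)>2+d/\nu$, and in particular when $\nu>\min(a,b)$. Since $p(\theta_-)>3$, even $\tilde O(\gamma_T\sqrt T)$ is impossible when $\nu\ge5d/2$.

## 5. Examples

The table gives exact exponents of $T$ for the Matérn-5/2 kernel. The first four rows are the dimensions used in the experiments of Chew et al. (2025).

| $(a,b)$ | Single-level | Bilevel |
|---|---|---|
| $(1,1)$ | $9/14$ | $8/11$ |
| $(2,2)$ | $13/18$ | $22/29$ |
| $(1,3)$ | $13/18$ | $10/13$ |
| $(2,3)$ | $3/4$ | $24/31$ |
| $(3,4)$ | $19/24$ | $19/24$ |
| $(10,1)$ | $27/32$ | $241/281$ |

The first term of (1.1) dominates the other three exactly when $a\ge\nu$, $ad\ge\nu(2\nu+a)$ and $b-\theta\ge\nu$. By Theorem 4.10, the second level therefore leaves the exponent unchanged:

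- in all dimensions for $\nu=1/2$;
- exactly when $\min(a,b)\ge2$ for $\nu=3/2$;
- exactly when $\min(a,b)\ge3$ and $d\ge7$ for $\nu=5/2$.

## 6. Future Work

Our exponents do not agree for all parameters. For $\nu=5/2$, the unresolved cases are $b=1$ with $2\le a\le9$, and $b=2$ with $a\ge3$. There the two exponents of $T$ differ by less than $0.004$. Extending Lemma 4.5 to these cases would settle them.

Algorithm 1 optimizes over function classes, and we make no claim about its running time. We also do not treat lower-level constraints, under which $\underline V$ need not be a lower bound on the lower-level value.

## 7. Conclusion

For smooth Matérn kernels, bilevel optimization has polynomially larger minimax regret than single-level optimization on the same domain. The rate depends on how the dimension is divided between the levels, so information gain alone cannot describe it. In the cases of Theorem 4.10, coarse scans followed by audits of individual candidates attain the optimal exponent.

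## A. Table of Notations

| Symbol | Meaning |
|---|---|
| $a,b,d$ | Upper-level, lower-level and total dimension |
| $s,\mu$ | $\nu+d/2$ and $\max(\nu-2,0)$ |
| $w,\epsilon,\eta$ | Fine side length, accuracy, and $\epsilon/w^2$ |
| $E_g,N_g$ | Local energy and certificate size |
| $V,\underline V$ | Lower-level value and its lower confidence bound |

## B. More Preliminaries Details

### B.1. Sobolev estimates

*Proof of Lemma 3.1.* Let $|g|_{s,S}$ be the top-order $H^s$ seminorm on $S$, in the Slobodeckij sense for noninteger $s$. Its square is superadditive over disjoint cubes. Set $E_g(S)=|g|_{s,S}^2/\sup_{h\in\mathcal B}|h|_{s,[0,1]^d}^2$.

On the unit cube, the Bramble–Hilbert lemma gives a polynomial $P$ of degree less than $s$ with $\|g-P\|_{H^s}\lesssim|g|_s$ (Dupont and Scott, 1980). Interpolation reproduces $P$ and is controlled by the node values. Also $H^s$ embeds in $C^0$, and in $C^2$ if $\nu>2$. This proves the bounds on the unit cube. Rescaling a cube of side $\ell$ to the unit cube multiplies the seminorm by $\ell^\nu$. ∎

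Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$. Put $\psi_{v,w}=\psi((\cdot-v)/w)$. Let $w\le1$, and let $v_1,\dots,v_n$ be $2w$-separated in the sup norm. The bumps then have disjoint supports, so their sum has squared $H^k$ norm $O(nw^{d-2k})$ for each integer $k\ge0$. Interpolating between integers gives

$$
\Big\|\sum_i\psi_{v_i,w}\Big\|_{H^s}\lesssim\sqrt n\,w^{-\nu}.\tag{B.1}
$$

### B.2. Semialgebraic sets

We use two published results. Their constants are uniform over any semialgebraic family of sets. By the Tarski–Seidenberg theorem, this includes the sets defined by a fixed first-order formula in polynomials of bounded degree with arbitrary coefficients.

**Fact B.1** (Yomdin and Comte, 2004, Chapter 5). *Divide a cube in $\mathbb R^n$ into $m^n$ equal closed subcubes. A semialgebraic set of dimension at most $n-1$ meets $O(m^{n-1})$ of them.*

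This applies to the boundary of a semialgebraic set and to the zero set of a nonzero polynomial.

**Fact B.2** (Cellular Yomdin–Gromov lemma; Binyamini and Novikov, 2021). *A semialgebraic subset of $[0,1]^n$ is the union of the images of $O(1)$ maps of $C^2$ norm $O(1)$. Each map is defined on a product of $n$ factors equal to $(0,1)$ or $\{0\}$, and its $i$th coordinate depends only on its first $i$ arguments.*

The next statement is a form of the discrete Remez inequality of Yomdin (2011).

**Lemma B.3.** *Fix $n$ and a degree bound. There is $C_0\ge1$, independent of $m$, with the following property. If a polynomial satisfies $|P|\le\tau$ somewhere in each of more than $C_0m^{n-1}$ subcubes, then $|P|\le C_m\tau$ on the whole cube.*

*Proof.* Take $C_0$ from Fact B.1. For each such collection of subcubes $S$, the map $P\mapsto\max_S\min_S|P|$ is continuous, homogeneous, and positive for $P\ne0$. By compactness it is bounded below on the unit sphere of the space of polynomials. There are finitely many collections. ∎

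## C. Proofs

In C.1 and C.2, $\epsilon$ and $w\le1/8$ are small free parameters, and all constraints are identically zero. Fix a smooth function $\chi=\chi(z_1)\in[0,1]$ that equals $1$ for $z_1\le1/4$ and $0$ for $z_1\ge1/2$. Fix a constant $\Delta>0$ such that $\Delta\chi$ has RKHS norm at most $B/2$. Let $\mathcal A=\{z_1>1/2\}$, and let $T(D)$ count the queries in a set $D$.

### C.1. Proof of Lemma 4.1

**Lemma C.1.** *Let instances $0,\dots,M$ differ only in $f$. Suppose $|f_i-f_0|\le2\epsilon\mathbf 1_{D_i}$ for disjoint sets $D_1,\dots,D_M\subseteq D$. For every integer $q\ge1$ and event $\mathcal E\subseteq\{T(D)<q\}$,*

$$
\frac1M\sum_{i=1}^M|\mathbb P_i(\mathcal E)-\mathbb P_0(\mathcal E)|\le\frac\epsilon\sigma\sqrt{q/M}.
$$

*Proof.* Stop the algorithm after its $q$th query in $D$, which leaves the probabilities of $\mathcal E$ unchanged. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\epsilon^2\sigma^{-2}\mathbb E_0T(D_i)$, and $\sum_iT(D_i)\le q$. Apply Pinsker's and Jensen's inequalities. ∎

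**Main proof.** Take $2w$-separated points $x_1,\dots,x_n\in\mathcal X$ with $n\ge2$, and $2w$-separated points $y_1,\dots,y_M\in[3/4,1]^b$ with $M\asymp w^{-b}$. For $k\in[M]^n$, define

$$
F=\Delta\chi+\epsilon\sum_i\psi_{(x_i,0),w/2},\qquad f_k=\epsilon\sum_i\psi_{(x_i,y_{k_i}),w}.
$$

Let $f_{k,i}$ omit the $i$th term of $f_k$. By (B.1), all these functions lie in $\mathcal B$ if $\sqrt n\,\epsilon w^{-\nu}$ is at most a small constant.

Let $\mathcal U_i$ be the open sup-norm ball of radius $w/2$ about $(x_i,0)$. Under $f_{k,i}$ every response to $x_i$ is optimal, so $F^*=\Delta+\epsilon$. On $\mathcal U_j$ with $j\ne i$, we have $f=0$ and $V=\epsilon$. Outside all the $\mathcal U_j$, we have $F\le\Delta$. Thus every query outside $\mathcal U_i$ costs at least $\epsilon$. Every query in $\mathcal A$ costs at least $\Delta$.

Put $q=\lfloor\sigma^2M/(16\epsilon)^2\rfloor$ and $q'=\lfloor nq/8\rfloor$. Stop the algorithm after $q'$ queries in $\mathcal A$. Let $\bar{\mathbb P}$ and $\bar{\mathbb P}_i$ be its laws under $f_k$ and $f_{k,i}$, averaged over uniform $k$. Define

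$$
\mathcal A_i=\mathcal A\cap\{\|x-x_i\|_\infty<w\},\qquad G_i=\{T(\mathcal A_i)<q\},\qquad H_i=\{T(\mathcal U_i)>T/2\}.
$$

Fix all coordinates of $k$ except $k_i$, apply Lemma C.1 with base instance $f_{k,i}$ and $D=\mathcal A_i$, and average. The two laws differ by at most $1/16$ on each of $G_i$ and $H_i\cap G_i$. Hence

$$
\bar{\mathbb P}_i(H_i)\le\bar{\mathbb P}(H_i)+\bar{\mathbb P}(G_i^c)+1/8.
$$

The $H_i$ are disjoint, and at most $n/8$ of the events $G_i^c$ occur together. The right side therefore averages to at most $3/4$ over $i$. So under some $f_{k,i}$, the event $H_i$ fails with probability at least $1/4$. When it fails, the original algorithm makes $q'$ queries in $\mathcal A$ or at least $T/2$ queries outside $\mathcal U_i$. Thus

$$
\mathcal R_T\gtrsim\min\{\epsilon T,\ nw^{-b}\epsilon^{-2}\}.
$$

Choose either $n=2$ and $w\asymp\epsilon^{1/\nu}$, or $n\asymp w^{-a}$ and $w\asymp\epsilon^{2/(2\nu+a)}$. Then $nw^{-b}\asymp\epsilon^{-\kappa}$ for the respective $\kappa$. Take $\epsilon=T^{-1/(3+\kappa)}$. ∎

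### C.2. Proof of Lemma 4.2

Choose $w\asymp\epsilon^{1/\nu}$ so that $2\epsilon\psi_{v,w}$ has norm at most $B/2$. Below we construct $\zeta:\mathcal X\to[5/8,1]^b$ and $\varphi\ge0$ such that:

- $\varphi(x,\zeta(x))=0$;
- $\varphi(x,z)\ge2\epsilon$ whenever $\|z-\zeta(x)\|_\infty\ge w/2$;
- $f_0=-\epsilon\chi-(1-\chi)\varphi$ has norm at most $B/2$.

Take $M$ points $v_i=(x_i,\zeta(x_i))$ that are $2w$-separated. Put $F=\Delta\chi$ and $f_i=f_0-2\epsilon\psi_{v_i,w}$.

Under $f_0$ we have $V=0$, and every query outside $\mathcal A$ costs at least $\epsilon$. Under $f_i$ we have $f_i(x_i,\cdot)\le-\epsilon$, with equality at $z=0$. So $F^*=\Delta$, and every query in $\mathcal A$ costs at least $\Delta$.

Let $q=\lfloor\min\{\sigma^2M/(4\epsilon)^2,T/2\}\rfloor$. If $\mathbb P_0(T(\mathcal A)<q)\ge1/2$, the regret under $f_0$ is at least $\epsilon T/4$. Otherwise Lemma C.1 gives an $i$ with $\mathbb P_i(T(\mathcal A)\ge q)\ge1/4$. In both cases,

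$$
\mathcal R_T\gtrsim\min\{\epsilon T,\ M\epsilon^{-2}\}.
$$

It remains to obtain $M\gtrsim w^{-a-\theta_-}$, after which we take $\epsilon=T^{-1/(3+\kappa)}$.

If $1<\nu\le2$, let $\zeta=(1,\dots,1)$ and $\varphi=4\epsilon w^{-1}\sum_j(1-z_j)$. The norm of $f_0$ is $O(\epsilon/w)=o(1)$, and a grid gives $M\asymp w^{-a}$.

If $\nu>2$, let $k=\min(a,b)$ and $\eta=\epsilon/w^2$. Put $\varphi=8\eta\|z-\zeta(x)\|_2^2$, where

$$
\zeta_j(x)=\tfrac34+\tfrac18\sin(x_j/\rho)\quad(j\le k),\qquad\zeta_j(x)=\tfrac34\quad(j>k).
$$

Derivatives of $f_0$ of order $i$ are $O(\eta\rho^{-i})$. After multiplying by a fixed cutoff, interpolation bounds its $H^s$ norm by $O(\eta\rho^{-s})$. We may therefore take $\rho\asymp\eta^{1/s}\asymp w^{\mu/s}$, which is much larger than $w$.

Each of the $k$ sine curves has $\Omega(1/\rho)$ increasing arcs, at mutual distance at least $\pi\rho$. Each arc contains $\Omega(1/w)$ points with $2w$-separated heights. Take the product of these $k$ sets with grids in the other $a-k$ coordinates of $x$. This gives $M\gtrsim w^{-a}\rho^{-k}\asymp w^{-a-\theta_-}$. ∎

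### C.3. Proof of Lemma 4.4

From now on $w=2^{-J}$, $\epsilon=w^\nu$ and $\eta=\epsilon/w^2$. We begin with a functional version of the convex approximation argument of Dudley (1974).

**Lemma C.2.** *Let $\mathcal G$ be a family of functions of $C^2$ norm at most $1$ on a box $\Omega\subseteq[0,1]^a$, and let $0<t\le1$. There are $O(t^{-a})$ pairs $(\xi_i,\phi_i)\in\Omega\times\mathcal G$ such that each $\xi\in\Omega$ has an $i$ with $|\xi-\xi_i|\le2t$ and $\phi_i(\xi)\ge\sup_{\mathcal G}\phi(\xi)-3t^2$.*

*Proof.* Add $|\xi|^2/2$ to make all the functions convex, and let $U$ be their supremum. Choose $\phi_\xi$ with $\phi_\xi(\xi)\ge U(\xi)-t^2$, and put $q_\xi=\nabla\phi_\xi(\xi)$. Divide $\Omega$ into $O(t^{-a})$ classes on which $\xi+q_\xi$ varies by at most $t$. Within a class, convexity gives

$$
\begin{aligned}
0&\le[U(\xi)-\phi_{\xi'}(\xi)]+[U(\xi')-\phi_\xi(\xi')]\\
&\le2t^2+\langle q_\xi-q_{\xi'},\xi-\xi'\rangle\le2t^2+t|\xi-\xi'|-|\xi-\xi'|^2.
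\end{aligned}
$$

So $|\xi-\xi'|\le2t$, and each bracket is at most $3t^2$. Take one representative per class. ∎

**Lemma C.3.** *Let $G=P+R$ on $[0,1]^d$, where $P$ is a polynomial of bounded degree and $\|R\|_{C^2}\le1$. For $0<t\le1$, there are $O(t^{-a})$ balls of radius $t$ whose union contains, for every $x$, a point with $G(x,z)\ge V_G(x)-t^2$. The constant does not depend on the coefficients of $P$.*

*Proof.* Every maximizer of $G(x,\cdot)$ has $V_P(x)-P(x,z)\le2$. It therefore lifts to the set

$$
\{(x,z,y)\in[0,1]^{d+1}:2y=V_P(x)-P(x,z)\}.
$$

Fact B.2 covers this set by $O(1)$ charts $(X(\xi),Z(\xi,\lambda),Y(\xi,\lambda))$, where $\xi$ denotes the first $a$ arguments. In each chart, the functions

$$
\phi_\lambda(\xi)=R(X,Z)-2Y=G(X,Z)-V_P(X)
$$

have $C^2$ norm $O(1)$. Apply Lemma C.2 to them, after scaling. If a maximizer above $x$ has coordinates $(\xi,\lambda)$, then for some $i$ the point $(x,Z(\xi,\lambda_i))$ is $O(t^2)$-optimal and lies within $O(t)$ of $(X(\xi_i),Z(\xi_i,\lambda_i))$. Decrease $t$ by a constant factor. ∎

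We also use an adaptive partition in the manner of Birman and Solomyak (1967).

**Lemma C.4.** *Let $\nu>2$, $g\in\mathcal B$ and $\eta\le\Lambda\le1$. There is a partition $\mathcal S_\Lambda$ of $[0,1]^d$ into dyadic cubes of sides $\ell_S\ge w$ such that $\|\nabla^k(g-I_Sg)\|\le A\Lambda\ell_S^{2-k}$ on $S$ for $k\le2$, and*

$$
\sum_{S\in\mathcal S_\Lambda}(\ell_S/w)^a\lesssim w^{-a}\Lambda^{-b/(s-2)}.
$$

*Proof.* Take the maximal cubes with $\ell^{\mu}\sqrt{E_g(S)}\le\Lambda$. All fine cubes satisfy this condition. The parent of a chosen cube violates it, so $O(\min\{\ell^{-d},\ell^{2\mu}\Lambda^{-2}\})$ chosen cubes have side $\ell$. After multiplication by $\ell^a$, these bounds decay geometrically on both sides of $\ell=\Lambda^{1/(s-2)}$. ∎

**Main proof.** Suppose $\nu\le2$. Extend $g$ to $\mathbb R^d$ and truncate its Fourier transform at frequency $C/w$. By Cauchy–Schwarz, the result $\tilde g$ satisfies $\|g-\tilde g\|_\infty\le\epsilon$ and $\|\tilde g\|_{C^2}\le L_0=C'\sqrt J\,w^{\nu-2}$, with $C'\ge1$. Apply Lemma C.2 to $\{\tilde g(\cdot,z)/L_0\}_z$ with $t=\sqrt{\epsilon/L_0}\le w$. Each pair requires $O(1)$ fine cubes, and the loss for $g$ is at most $5\epsilon$. This gives $O(J^{a/4}w^{-a})$ cubes.

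Suppose $\nu>2$. Rescale each $S\in\mathcal S_\eta$ to the unit cube, divide $g$ by $A\eta\ell_S^2$, and apply Lemma C.3 with $t=w/\ell_S$. This gives $O((\ell_S/w)^a)$ fine cubes that serve every $x$ having a maximizer in $S$. By Lemma C.4, the total is $O(w^{-a}\eta^{-b/(s-2)})=O(w^{-a-\theta_+})$. ∎

### C.4. Proof of Lemma 4.5

Fix $g\in\mathcal B$ and set $\Lambda=\eta^{1-2/s}\in[\eta,1]$. Let $C_0$ be valid in Lemma B.3 for dimensions $a$ and $a+1$. Choose a power of two $m\ge2$ with $\log_mC_0\le\delta$. Implicit constants below may depend on $m$. The letter $Q$ denotes a fine cube of $\mathcal X$.

**Step 1: a response map with few pieces.** Partition $\mathcal X$ into the maximal dyadic cubes $K$ whose side $t$ satisfies $t^\nu\sqrt{E_g(K)}\le\epsilon$. Then $t\ge w$. As in Lemma C.4, $O(\min\{t^{-a},(t/w)^{2\nu}\})$ of these cubes have side $t$.

Divide $K\times\mathcal Z$ into $1/t$ cubes $S$, called *pieces*. On each piece, $P_S=I_Sg$ is within $A\epsilon$ of $g$. Let $p_S(x)$ be the maximum of $P_S(x,\cdot)$ over the closed $z$-interval of $S$. Assign $x$ to the first piece maximizing $p_S(x)$, and let $\zeta(x)$ maximize $g(x,\cdot)$ over that closed interval. Then

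$$
V_g(x)-g(x,\zeta(x))\le2A\epsilon.\tag{C.1}
$$

Let $n_Q$ be the number of pieces assigned to points of $Q$. If $S$ precedes $S'$ and both occur in $Q$, then $Q$ meets the boundary of $\{p_S\ge p_{S'}\}$. Fact B.1 gives $\sum_{Q\subseteq K}n_Q(n_Q-1)\lesssim t^{-2}(t/w)^{a-1}$. When we sum over $K$, the terms decay geometrically away from $t_0=w^{2\nu/(2\nu+a)}$. Since $a\ge4\nu$ implies $t_0^3\ge w$,

$$
\sum_Qn_Q^2\lesssim w^{-a}(1+w/t_0^3)\lesssim w^{-a}.\tag{C.2}
$$

In particular, $O(w^{-a})$ fine cubes serve all $x$ for which $\zeta(x)$ is an endpoint of its piece. For every other $x$, we have $\partial_zg(x,\zeta(x))=0$.

**Step 2: reduction to flat cubes.** Call a dyadic cube *admissible* if it lies in a member of $\mathcal S_\Lambda$ and has side $wm^i$ for an integer $i\ge0$. Its *children* are its subcubes of side $m$ times smaller. Maximal admissible cubes are *roots*. Lemma C.4 gives

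$$
\sum_{\text{roots }S}(\ell_S/w)^a\lesssim w^{-a}\Lambda^{-1/(s-2)}.\tag{C.3}
$$

On an admissible cube of side $\ell$, absorbing an affine Taylor term into the polynomial gives

$$
g=P+R,\qquad\|\nabla^kR\|\lesssim\Lambda\ell^{2-k}\quad(k\le2).\tag{C.4}
$$

Suppose that $\ell>w$ and that $\partial_zg$ has zeros in more than $C_0m^a$ children. Lemma B.3 gives $|\partial_zP|\lesssim\Lambda\ell$. By equivalence of norms on polynomials, $\|\nabla\partial_zg\|\lesssim\Lambda$ on the cube. Every fine subcube containing a zero then satisfies $|\partial_zg|\lesssim\Lambda w$. Call the fine cubes obtained in this way *flat*.

The other fine cubes containing a zero are leaves of trees with branching at most $C_0m^a$. A root of side $\ell$ contains at most $w^{-\delta}(\ell/w)^a$ of them. Add them all to the certificate.

Let $X^\circ$ be the set of $x$ for which $(x,\zeta(x))$ lies in a flat cube. All other points are now served. Let $y(x)\in w\mathbb Z$ be the lower endpoint of the fine interval containing $\zeta(x)$. For $x,x'\in X^\circ\cap Q$, flatness and (C.1) give

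$$
|g(x,\zeta(x'))-g(x,y(x'))|\lesssim\Lambda w^2,\qquad V_g(x)-g(x,y(x))\lesssim\Lambda w^2.\tag{C.5}
$$

**Step 3: responses that recur.** This step adapts the alternation principle behind Davenport–Schinzel bounds (Sharir and Agarwal, 1995).

Let $K\subseteq\mathcal X$ now be any dyadic cube of side $\ell=wm^i>w$, and suppose that $K\times\{y\}$ lies in a root. The *pattern* $\pi(K,y)$ is the set of children of $K$ containing some $x\in X^\circ$ with $y(x)=y$. It is *large* if it has more than $C_0m^{a-1}$ members.

Consider the $x\in X^\circ$ for which no pattern $\pi(K,y(x))$ with $K\ni x$ is large. A root of side $\ell$ contains $\ell/w$ values of $y$. For each value, the corresponding points occupy at most $w^{-\delta}(\ell/w)^{a-1}$ fine cubes of $\mathcal X$, by the same tree count. Add the cubes containing their points $(x,\zeta(x))$. By (C.3), Steps 2 and 3 together add

$$
O\big(w^{-a-\delta}\Lambda^{-1/(s-2)}\big)\tag{C.6}
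$$

cubes.

Every remaining point belongs to a *class* $\{x\in X^\circ\cap K:\pi(K,y(x))=\pi\}$ with $\pi$ large. Fix a class, and let $y,y'$ be two of its values of $y(x)$. By (C.5), in each child in $\pi$ the function $g(\cdot,y)-g(\cdot,y')$ is at least $-C\Lambda w^2$ at one point and at most $C\Lambda w^2$ at another. By continuity, its modulus is $O(\Lambda w^2)$ somewhere in that child. Applying (C.4) and Lemma B.3 gives

$$
\|\nabla^k(g(\cdot,y)-g(\cdot,y'))\|\lesssim\Lambda\ell^{2-k}\quad\text{on }K,\qquad k\le2.\tag{C.7}
$$

**Step 4: exchanging responses within a class.** We find numbers $M_Q\ge1$ such that, for all $x,x'\in Q$ in the class,

$$
V_g(x)-g(x,\zeta(x'))\le M_Q\epsilon,\qquad\text{and}\qquad\sum_{Q\subseteq K}M_Q\lesssim\frac\Lambda\eta\Big(\frac\ell w\Big)^a.\tag{C.8}
$$

Fix one value $y_0$ of the class, and let $x_K$ be the center of $K$. By (C.7), the functions

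$$
\phi_y=g(\cdot,y)-g(\cdot,y_0)+C\Lambda|\cdot-x_K|^2
$$

are convex and $O(\Lambda\ell)$-Lipschitz on $K$. Let $\tau_x$ be the tangent plane of $\phi_{y(x)}$ at $x$, and let $U=\sup_x\tau_x$, where $x$ ranges over the class. Then $U$ is convex and $O(\Lambda\ell)$-Lipschitz on $\mathbb R^a$. By (C.5), $U(x)\le\tau_x(x)+O(\Lambda w^2)$ at points of the class.

For $x,x'\in Q$ in the class, use (C.5) and then $\tau_{x'}(x)=2\tau_{x'}(x')-\tau_{x'}(2x'-x)$ to obtain

$$
\begin{aligned}
V_g(x)-g(x,\zeta(x'))&\le U(x)-\tau_{x'}(x)+O(\Lambda w^2)\\
&\le U(x)+U(2x'-x)-2U(x')+O(\Lambda w^2).
\end{aligned}
$$

With $x_Q$ the center of $Q$, put

$$
D_Q=\sum_{i=1}^a\big[U(x_Q+2aw\,e_i)+U(x_Q-2aw\,e_i)-2U(x_Q)\big].
$$

After subtracting a supporting plane at $x_Q$, the function $U$ takes values in $[0,D_Q]$ on the convex hull of the points $x_Q\pm2aw\,e_i$. This hull contains $x$, $x'$ and $2x'-x$. So the second difference above is at most $2D_Q$.

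Along a row of fine cubes in direction $e_i$, the $i$th summand of $D_Q$ telescopes to $O(\Lambda\ell w)$. Hence $\sum_{Q\subseteq K}D_Q\lesssim\Lambda w^2(\ell/w)^a$. Taking $M_Q=1+C(D_Q+\Lambda w^2)/\epsilon$ proves (C.8).

**Step 5: serving a class.** Let $X'$ be the points of the class in $Q$ that are assigned to one piece $S$. The polynomials $H_x(z)=P_S(x,z)-V_g(x)$ satisfy $|H_x(\zeta(x'))|\le(M_Q+A)\epsilon$ for all $x,x'\in X'$.

Choose a basis $H_{x_1},\dots,H_{x_k}$ of their span whose determinant is maximal up to a factor of $2$. Here $k\le\lceil s\rceil+1$. By Cramer's rule, every $H_x$ has coefficients of modulus at most $2$ in this basis (a barycentric spanner; Awerbuch and Kleinberg, 2008).

Consider the set of $z$ in the closed interval of $S$ where all $|H_{x_i}(z)|\le(M_Q+A)\epsilon$. It contains $\zeta(X')$ and consists of $O(1)$ closed intervals and points. On each such interval $I$,$$
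|H_x|\lesssim M_Q\epsilon,\qquad\text{and hence}\qquad|H_x''|\lesssim M_Q\epsilon/|I|^2
$$

by Markov's polynomial inequality. A uniform grid of $O(\sqrt{M_Q})$ points, including the endpoints, therefore contains an $\epsilon$-maximizer on $I$ of every $H_x$. By (C.1), the resulting loss for $g$ is at most $4A\epsilon+\epsilon$. So $O(\sqrt{M_Q})$ fine cubes serve $X'$.

There are $O(J)$ choices of a side $\ell$ and a pattern, viewed as a subset of $[m]^a$. For each choice the cubes $K$ are disjoint. By (C.2), (C.8) and Cauchy–Schwarz, its classes are served by a number of cubes of order

$$
\sum_Qn_Q\sqrt{M_Q}\le\Big(\sum_Qn_Q^2\Big)^{1/2}\Big(\sum_QM_Q\Big)^{1/2}\lesssim w^{-a}\sqrt{\Lambda/\eta}.
$$

Our choice of $\Lambda$ gives $\sqrt{\Lambda/\eta}=\Lambda^{-1/(s-2)}=\eta^{-1/s}=w^{-\theta_-}$. Adding (C.6) and using $J\lesssim w^{-\delta}$ proves the lemma. ∎

### C.5. Proof of Lemma 4.8

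Since $f\in\mathcal V_f$, the chosen $g$ satisfies $E_g(Q)+N_g(Q)/N\le\omega(Q)$. This bounds the size of the certificate.

At the nodes in step 1 of the scan, $|f-g|\le2\epsilon$. Lemma 3.1 gives

$$
|f-g|\le\beta:=2A\big(\epsilon+\epsilon_j\sqrt{\omega(Q)}\big)\quad\text{on }Q\times\mathcal Z.
$$

After step 3, the same lemma shows that every member of $\mathcal V_f$ is within $4A\epsilon$ of $f$ on the certificate. At a point $(x,z)$ of the certificate that serves $x$,

$$
\underline V(x)\ge f(x,z)-4A\epsilon\ge V_g(x)-\beta-9A\epsilon\ge V(x)-2\beta-9A\epsilon.\qquad∎
$$

### C.6. Proof of Lemma 4.9

The following is an eluder-dimension argument (Russo and Van Roy, 2013).

**Lemma C.5.** *For each function and each level-$j$ cube $S$, line 3 starts $O(J)$ measurements of accuracy $\epsilon_j$ in $S$.*

*Proof.* Let $v_1,v_2,\dots$ be their locations. For each $i$, some difference $g_i$ of two members of $\mathcal B$ satisfies $|g_i(v_k)|\le2\epsilon_j$ for $k<i$ and $|g_i(v_i)|>L\epsilon_j$.

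Let $\phi$ be the vector of Lagrange basis functions on $S$. By Lemma 3.1, $g_i$ is within $2A\epsilon_j$ of $\langle\alpha_i,\phi\rangle$, where $\|\alpha_i\|,\|\phi\|=O(1)$. Put $G_i=\epsilon_j^2I+\sum_{k<i}\phi(v_k)\phi(v_k)^\top$. Then $\alpha_i^\top G_i\alpha_i\le Ci\epsilon_j^2$, so Cauchy–Schwarz gives

$$
\phi(v_i)^\top G_i^{-1}\phi(v_i)\ge(L-2A)^2/(Ci).
$$

Fix $n=\lceil C'J\rceil$ and take $L\ge2A+\sqrt{Cn}$. If $n$ measurements start, then $\det G_i$ at least doubles at each step. This forces $2^n\le(1+Cn/\epsilon_j^2)^{\dim\phi}$, which is false for large $C'$. ∎

**Main proof.** Instantaneous regret is $O(1)$, so failure of the good event contributes $O(1)$. On the good event, $\mathcal T$ contains a bilevel optimum. Every candidate thus has $u_F(v)\ge F^*$, and the definition of $\mathcal T$ gives

$$
r(v)\le W(v)+V(x)-\underline V(x).\tag{C.9}
$$

Call a level-$j$ cube *rough* if $\epsilon_j\sqrt{\omega(Q)}>2\epsilon$. At most $2^{2\nu(J-j)}$ cubes of level $j$ are rough, and no fine cube is. By Lemma 4.8, $V-\underline V\le39A\epsilon$ on every scanned cube that is not rough.

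*Scans.* Step 3 of the scans uses at most $3N$ cubes per level. The initial scans use $O(2^{j_0d})$ further measurements.

If an audit aborts at level $j$, the parent of its last cube was scanned earlier and must be rough. No cube is scanned twice, so $O(2^{2\nu(J-j)})$ audits abort at level $j$. Each uses $O(\sum_{i\le j}2^{ib})=O(2^{jb})$ measurements in step 1 of its scans. At most one audit does not abort, and it uses $O(2^{Jb})$ such measurements.

Since $2\nu(J-j_0)\le aj_0$,

$$
\sum_{j=j_0}^J2^{2\nu(J-j)+jb}\lesssim J(2^{j_0d}+2^{Jb}).
$$

All scans together therefore incur regret $\tilde O(\epsilon^{-2}(\epsilon^{-2d/(2\nu+a)}+\epsilon^{-b/\nu}+N))$.

*Line 3.* After the initial scans, the average of $\sup_Q(V-\underline V)$ over level-$j$ cubes $Q$ is $O(\epsilon_j)$ for every $j\le J$. For $j\le j_0$, this follows from Lemma 4.8 and $\omega\le3$. For $j>j_0$, that lemma and Cauchy–Schwarz bound the average by

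$$
O(\epsilon+\epsilon_{j_0}2^{-aj_0/2})=O(\epsilon).
$$

When line 3 selects level $j$, minimality gives $W(v)\lesssim L\epsilon_j$. By (C.9) and Lemma C.5, its measurements at that level incur regret $\tilde O(2^{jd}\epsilon_j^{-2}\epsilon_j)$. Summing over $j$ gives $\tilde O(\epsilon^{-1-d/\nu})$.

*Line 5.* After a completed audit, the fine cube containing $x$ has been scanned, so $V(x)-\underline V(x)\le39A\epsilon$. The audit raised $\underline V(x)$ by at most $39AJ\epsilon$. Applying (C.9) at its start gives $r(v)=O(J\epsilon)$. The remaining rounds therefore cost $\tilde O(T\epsilon)$. ∎

### C.7. Proof of Theorem 4.10

With $f\equiv0$, the problem is single-level optimization on $[0,1]^d$. Its minimax expected regret is $\Omega(T^{(\nu+d)/(2\nu+d)})$ by Scarlett et al. (2017), which is the first term of (1.1). Lemmas 4.1 and 4.2 give the other terms. When $\nu\le1$, the fourth term is at most the first, so Lemma 4.2 is not needed.

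For the upper bound, insert Lemma 4.4 into Lemma 4.9. This gives $\tilde O(T\epsilon+\epsilon^{1-p(\theta_+)})$. Choose $J$ so that $\epsilon\asymp T^{-1/p(\theta_+)}$.

In case (i), $\theta_-=\theta_+=0$. For $\nu>2$, we have $a+\theta_+=d-bd/(2\mu+d)$. The fourth term of $p(\theta_+)$ is therefore at most the third when $2\nu(b-a)\ge a(a-4)$, which covers (ii). It is at most the first when $bd/(2\mu+d)\ge\nu$. This covers (iii) except for $(a,b)=(1,3)$, which falls under (ii).

In case (iv), use Lemma 4.5 in place of Lemma 4.4 and let $\delta\downarrow0$. The fourth term of (1.1) is the largest because $\nu>2$ and $a\ge4\nu$. ∎
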